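\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{Relative entropy of random states\\ under limited quantum memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much of the relative entropy of two random states can be kept in a quantum memory of dimension $d$, with classical memory free. The states are independent, of dimension $m\to\infty$, and drawn from Hilbert-Schmidt or Bures-Hall ensembles with fixed dimension ratios $c_1,c_2\geq1$. We prove that the largest retained relative entropy has a plateau: it converges in probability to the same constant whenever $1\ll d\ll m$. This constant lies strictly between the measured and the full relative entropy, and the full value is approached only when $d/m\to1$. The plateau comes from a simulation theorem. With high probability, the action on the two states of every channel with memory $o(m)$ can be reproduced within error $\eps$ using $O(\eps^{-13})$ qubits. When $c_1,c_2\to\infty$ in fixed proportion, the plateau lies $(1+o(1))/(12c_1c_2)$ below the full value. We also show that, with high probability, no channel maps such a random pair close to an independent copy of it.
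\end{abstract}

\section{Introduction and Main Results}\label{sec:intro}

Since the work of Page~\cite{Page}, reduced density matrices of random pure states have been a standard model for subsystems of complex quantum systems. How well two such matrices can be told apart is measured by the relative entropy
\begin{equation}
D(\rho\|\sigma)=\tr\rho(\ln\rho-\ln\sigma).
\end{equation}
Its large-dimensional value for the Hilbert-Schmidt (HS) ensemble was found in~\cite{PPZ,KF}. Wei~\cite{Wei} computed its exact average for the HS and Bures-Hall (BH) ensembles, and its variance was obtained in~\cite{WW}. Let $\rho$ and $\sigma$ be independent states of dimension $m$ from these ensembles, with parameters $n_1$ and $n_2$. In the regime
\begin{equation}\label{eq:regime}
m\to\infty,\qquad n_i/m=c_i\geq1\ \text{ fixed},\qquad i=1,2,
\end{equation}
the average has an explicit limit $D_\infty$. For two HS states it is~\cite{Wei}
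\begin{equation}\label{eq:wei}
D_\infty=(c_2-1)\ln\Big(1-\frac1{c_2}\Big)+\frac1{2c_1}+1 .
\end{equation}

A main motivation for these formulas is hypothesis testing, where $D(\rho\|\sigma)$ is the optimal error exponent~\cite{HP}. The optimal test acts jointly on many stored copies. We ask what remains if each copy must first be put into a smaller quantum memory.

All channels below have finite-dimensional outputs. We say that a channel has \emph{memory at most $d$} if it has Kraus operators of rank at most $d$. Equivalently, it factors through a $d$-dimensional quantum system together with a classical register of any size. For $1\leq d\leq m$, define
\begin{equation}
D_d=\sup\big\{D(\Psi(\rho)\|\Psi(\sigma)):\ \Psi\text{ has memory at most }d\big\}.
\end{equation}
The channel may depend on the pair $(\rho,\sigma)$. Thus $D_1$ is the measured relative entropy~\cite{BFT} and $D_m=D(\rho\|\sigma)$. One might expect $D_d$ to climb steadily with the number $\log_2d$ of stored qubits. We show that, in the limit, only the first few and the last few qubits contribute.

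The arguments use few properties of the ensembles. Put $A=m\rho$, $B=m\sigma$ and $\tau=\frac1m\tr$. We write w.h.p.\ for ``with probability tending to one as $m\to\infty$''. Call the pair $(\rho,\sigma)$ \emph{regular} if the two states are independent and unitarily invariant, and
\begin{itemize}
\item[(R1)] the empirical spectral laws of $A$ and $B$ converge weakly in probability to nonrandom laws $\mu$ and $\nu$ without atoms;
\item[(R2)] for some $K\geq1$ and $0<\beta<1$, w.h.p.\ $\|A\|$, $\|B\|$, $\tau(A^{-\beta})$ and $\tau(B^{-\beta})$ are at most $K$.
\end{itemize}
In the regime~(\ref{eq:regime}), all four combinations of HS and BH states are regular. For a regular pair, $D(\rho\|\sigma)$ converges in probability to
\begin{equation}\label{eq:Dinf}
D_\infty=\int x\ln x\dd\mu(x)-\int\ln x\dd\nu(x),
\end{equation}
which agrees with the limits in~\cite{Wei}. These facts are checked in Section~\ref{sec:ens}.

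The distance between two pairs of states will be the sum of the trace norms of the two differences. A \emph{$q$-qubit channel} is one that factors through a system of dimension $2^q$, with no extra classical register. Our first result is the simulation theorem behind the plateau.

\begin{proposition}\label{prop:sim}
Let $(\rho,\sigma)$ be regular and $0<\eps<1$. There are $\delta>0$ and an integer $q\leq C_K\eps^{-13}$, both independent of $m$, with the following properties. Here $C_K$ depends only on $K$.
\begin{itemize}
\item[(i)] W.h.p., for every channel $\Psi$ with memory at most $\delta m$ there is a $q$-qubit channel $\Psi'$ such that
\[
\|\Psi(\rho)-\Psi'(\rho)\|_1+\|\Psi(\sigma)-\Psi'(\sigma)\|_1\leq\eps .
\]
\item[(ii)] Let $(\rho',\sigma')$ be a pair of states of dimension $\ee^{o(m)}$, independent of $(\rho,\sigma)$. W.h.p., some $q$-qubit channel maps $(\rho,\sigma)$ as close to $(\rho',\sigma')$ as the best of all channels does, up to an additive error $\eps$.
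\end{itemize}
\end{proposition}

The second result says that a channel can nearly preserve the relative entropy of one random pair only by being nearly reversible on the whole system. Let $F(\Psi)$ be the maximum, over recovery channels $\mathcal R$, of the entanglement fidelity $\sum_j|\tau(M_j)|^2$, where $M_j$ are Kraus operators of $\mathcal R\Psi$.

\begin{proposition}\label{prop:rig}
Let $(\rho,\sigma)$ be regular. There is $\kappa>0$, independent of $m$, such that w.h.p.\ every channel $\Psi$ satisfies
\begin{equation}\label{eq:rig}
D(\rho\|\sigma)-D(\Psi(\rho)\|\Psi(\sigma))\geq\kappa\,(1-F(\Psi))^{2/\beta}.
\end{equation}
In particular, w.h.p.\ $D(\rho\|\sigma)-D_d\geq\kappa(1-d/m)^{2/\beta}$ for all $d\leq m$.
\end{proposition}

We can now state the main conclusion.

\begin{proposition}\label{prop:plateau}
Let $(\rho,\sigma)$ be regular. There is a constant $D_*$, depending only on $\mu$ and $\nu$ and given by~(\ref{eq:Dstar}), such that the following hold.
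\begin{itemize}
\item[(i)] If $d\to\infty$ and $d/m\to0$, then $D_d\to D_*$ in probability.
\item[(ii)] $D_d\to D_\infty$ in probability if and only if $d/m\to1$. Moreover, $D_*<D_\infty$.
\item[(iii)] There is $\kappa'>0$ such that w.h.p.\ $D_1\leq D_*-\kappa'$.
\end{itemize}
\end{proposition}

For example, take two HS states on $N$ qubits with $c_1=c_2=1$, so that $D_\infty=3/2$. A memory of $\log N$ qubits and a memory of $N-\log N$ qubits retain the same relative entropy in the limit. This amount exceeds what any measurement retains and is less than $3/2$. For large dimension ratios we obtain the height of the plateau explicitly.

\begin{proposition}\label{prop:height}
Let $\rho$ and $\sigma$ be independent, each from the HS or the BH ensemble in the regime~(\ref{eq:regime}). As $c_1,c_2\to\infty$ with $c_1/c_2$ fixed,
\begin{equation}\label{eq:height}
D_*=D_\infty-\frac{1+o(1)}{12\,c_1c_2}.
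\end{equation}
\end{proposition}

The first two propositions also constrain channels with unlimited memory.

\begin{corollary}\label{cor}
Let $(\rho,\sigma)$ be regular and let $(\rho',\sigma')$ be an independent copy. There is $\eps_0>0$ such that w.h.p.\ no channel maps $(\rho,\sigma)$ to within distance $\eps_0$ of $(\rho',\sigma')$.
\end{corollary}

This differs from the classical situation. By Le Cam's theorem, two pairs of probability distributions whose likelihood ratios have the same limiting laws are asymptotically interconvertible; see~\cite[Theorem~2.12]{GJ}.

Exact preservation of a pair of states was characterized by Petz~\cite{Petz} and by Koashi and Imoto~\cite{KI}. At a fixed error, two commuting states can be compressed to $O(\log\log m)$ bits~\cite{ALT}. The closest earlier results show that no such compression exists for general quantum states. Wolff, Christandl, Durhuus, Hirche and Winter~\cite{WCDHW} gave states whose mutual information with a large fixed reference cannot be kept in a bounded quantum memory, even with free classical memory. Song and Zong~\cite{SZ} constructed pairs of states for which no output dimension depending only on the error preserves the Holevo information. The existence of incompressible states is due to these authors. Proposition~\ref{prop:rig} adds that incompressibility is typical in the standard ensembles, in a form that applies to every channel. To our knowledge, the simulation theorem and the plateau have no earlier counterpart.

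The main external input is the strong convergence theorem of Chen, Garza-Vargas and van Handel~\cite{CGH}. Combining strong convergence with a count of parameters follows Pisier~\cite{Pisier} and Hayes~\cite{Hayes}. The additional difficulty for channels is that trace preservation imposes $m^2$ constraints. We replace them by boundedly many, using the ultracontractivity of the free Ornstein-Uhlenbeck semigroup~\cite{Boz}.

We do not obtain a closed form of $D_*$ at finite $c_1,c_2$, nor the limit of $D_d$ when $d/m$ tends to a number in $(0,1)$. The exponents $13$ and $2/\beta$ have not been optimized.

\section{Proofs of Main Results}\label{sec:proof}

Section~\ref{sec:ens} describes the ensembles and their free limit. Section~\ref{sec:sim} proves Proposition~\ref{prop:sim}. Section~\ref{sec:loss} derives an identity for the relative entropy lost in a channel and proves the remaining statements.

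We write $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_2$ for the operator, trace and Hilbert-Schmidt norms, $|x|_p=\tau(|x|^p)^{1/p}$ for normalized norms, and $\M_k$ for the $k\times k$ matrices. The letters $C$ and $\kappa$ denote positive constants that do not depend on $m$ or on the channel and may change from line to line.

\subsection{Generic state ensembles and their free limit}\label{sec:ens}

Let $Y$ be an $m\times n$ standard complex Gaussian matrix, with $n=cm$. Let $U$ be an independent unitary matrix with density proportional to $|\det(1+U)|^{2(n-m)}$. An HS state is $S/m$ and a BH state is $W/\tr W$, where~\cite{SK,Wei}
\[
S=YY^\dag/\tau(YY^\dag),\qquad W=(1+U)S(1+U)^\dag .
\]

The spectral law of $S$ tends to the Marchenko-Pastur law with edges $(1\pm c^{-1/2})^2$, and $\|S\|\leq5$ w.h.p. The spectral law of $U$ tends to a law with a density on the arc $|1+z|\geq2(1-1/c)$~\cite{BNR}. By asymptotic freeness~\cite{AGZ}, the spectral law of $W$ tends to a free multiplicative convolution of two atomless laws, which is atomless~\cite{Bel}. This gives (R1) and the norm bounds in (R2). It also shows that, if $x$ has the limiting law of either ensemble, then
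\begin{equation}\label{eq:largec}
\sqrt c\,(x-1)\ \text{ is uniformly bounded and tends to the standard semicircle law as }c\to\infty.
\end{equation}
Indeed, this holds for the Marchenko-Pastur law, and on the arc $|1+z|^2=4+O(1/c)$.

For the negative moments, first let $Y$ be square. The least eigenvalue of $YY^\dag$ is below $x$ with probability at most $mx$. Deleting $j\geq1$ rows leaves a Wishart matrix whose inverse has mean trace less than $m/j$. By interlacing, the mean number of eigenvalues below $x$ is $O(\sqrt{mx})$, and adding columns only lowers it. Since $S$ is independent of $\tr YY^\dag$, we get $\E\tau(S^{-1/4})\leq C$.

The mean eigenvalue density of $U$, relative to the uniform law on the circle, is $\sum_{j<m}|p_j(z)(1+z)^{n-m}|^2$. The functions $p_j(z)(1+z)^{n-m}$ are orthonormal polynomials of degree less than $n$, so this density is at most $n$. Hence $\E\tau(|1+U|^{-1/2})\leq C$. H\"older's inequality gives
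\[
\tau(W^{-1/8})^2\leq\tau(|1+U|^{-1/2})\,\tau(S^{-1/4}),
\]
so $\E\tau(W^{-1/8})\leq C$. As $\tau(W)\leq4$, the negative moments of order $1/16$ converge in probability to finite constants in both ensembles. Thus (R2) holds with $\beta=1/16$. The same bounds and $\tau(W)^{-1/8}\leq\tau(W^{-1/8})$ show that $\tau(\ln B)$ and $\tau(A\ln A)\in[0,\ln\|A\|]$ are uniformly integrable. Therefore~(\ref{eq:Dinf}) is the limit of the average $\E\tau(A\ln A)-\E\tau(\ln B)$ computed in~\cite{Wei}.

\medskip
We now describe the limit of a regular pair. Let $\cF=\bigoplus_{n\geq0}(\mathbb C^2)^{\otimes n}$ be the full Fock space, with vacuum $\Omega$ and basis $e_w$ indexed by words in two letters. We call $n$ the level and write $\cF_L$ for the sum of the levels $n\leq L$. With the left creation operators $l_1,l_2$, put $s_i=l_i+l_i^\dag$. These free semicircular elements generate a von Neumann algebra $\cM$ with faithful trace $\tau(x)=\langle\Omega,x\Omega\rangle$.

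Let $\cP_\ell$ be the polynomials in $s_1,s_2$ of degree at most $\ell$. It has a basis $\hat e_w$, $|w|\leq\ell$, determined by $\hat e_w\Omega=e_w$. Let $\Pi_n$ be the $\tau$-orthogonal projection onto the span of the $\hat e_w$ with $|w|=n$. We use two known facts~\cite{BKS,Boz}. The map $\cT_t=\sum_n\ee^{-nt}\Pi_n$, $t>0$, is unital and completely positive on $\cM$, and $\|\Pi_nx\|\leq(n+1)|\Pi_nx|_2$. Since $|\Pi_nx|_2^2\leq\|\Pi_nx\|\,|x|_1$, we have
\begin{equation}\label{eq:ultra}
\|\Pi_nx\|\leq(n+1)|\Pi_nx|_2\leq(n+1)^2|x|_1 .
\end{equation}

Let $a=f_1(s_1)$ and $b=f_2(s_2)$, where $f_1,f_2$ are nondecreasing functions with values in $[0,K]$ that carry the semicircle law to $\mu,\nu$. Then $\tau(a)=\tau(b)=1$, and $a,b$ obey the bounds in (R2). The element $\Pi_na$ is a multiple of a Chebyshev polynomial in $s_1$. Its coefficient
\[
\frac2\pi\int_0^\pi f_1(2\cos\theta)\sin\theta\,\sin((n+1)\theta)\dd\theta
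\]
is $O(K/n)$, because $f_1$ has bounded variation. The same holds for $b$, so
\begin{equation}\label{eq:smooth}
|\cT_ta-a|_2+|\cT_tb-b|_2=O(K\sqrt t).
\end{equation}

Let $G=(G_1,G_2)$ be independent GUE matrices with entries of variance $1/m$. By unitary invariance, we may take $A$ and $G_1$ to have the same ordered eigenvectors, and likewise $B$ and $G_2$. Convergence of quantile functions gives, for every real polynomial $p$ in one variable,
\begin{equation}\label{eq:couple}
|A-p(G_1)|_2\to|a-p(s_1)|_2,\qquad|B-p(G_2)|_2\to|b-p(s_2)|_2
\end{equation}
in probability. By asymptotic freeness of $G$, all mixed moments of $(A,B,G)$ then converge to those of $(a,b,s_1,s_2)$. By (R2), $\ln B$ is uniformly approximated in $|\cdot|_2$ by $\ln(B+\eta)$ as $\eta\to0$. Hence $D(\rho\|\sigma)\to\tau(a\ln a-a\ln b)=D_\infty$.

A \emph{channel from $\cM$ to $\M_k$} is specified by a unital completely positive map $\Psi^*:\M_k\to\cM$. Its output $\Psi[x]\in\M_k$ is defined by
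\[
\tr(X\Psi[x])=\tau(\Psi^*(X)x).
\]
For a channel on $\M_m$ with adjoint $\Psi^*$, the same formula gives $\Psi[x]=\Psi(x/m)$, so $\Psi[A]=\Psi(\rho)$. The height of the plateau is
\begin{equation}\label{eq:Dstar}
D_*=\sup\big\{D(\Psi[a]\|\Psi[b]):\ k\geq1,\ \Psi\text{ a channel from }\cM\text{ to }\M_k\big\}.
\end{equation}

\begin{lemma}\label{lem:cont}
There is a function $\varpi$, depending only on $K,\beta$ and with $\varpi(\eps)\to0$ as $\eps\to0$, such that the following holds. Let two pairs of states at distance at most $\eps$ be channel outputs of pairs, in $\M_m$ or in $\cM$, that obey the bounds in (R2). Then their relative entropies differ by at most $\varpi(\eps)$.
\end{lemma}

\begin{proof}
Frenkel's formula~\cite{Fre}, in the form given in~\cite{HT}, reads
\[
D(\rho'\|\sigma')=\int_1^\infty\Big(\frac{\tr(\rho'-\gamma\sigma')_+}{\gamma}+\frac{\tr(\sigma'-\gamma\rho')_+}{\gamma^2}\Big)\dd\gamma .
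\]
The integrals over $[1,T]$ for the two pairs differ by at most $2T\eps$. For an output of $(a,b)$, and likewise of $(A,B)$,
\[
\tr(\rho'-\gamma\sigma')_+=\max_{0\leq X\leq1}\tau\big(\Psi^*(X)(a-\gamma b)\big)\leq\tau\big((K-\gamma b)_+\big)\leq K^3\gamma^{-\beta}.
\]
So each integral over $[T,\infty)$ lies between $0$ and $K^3T^{-\beta}/\beta+1/T$. Optimize over $T$.
\end{proof}

For self-adjoint $p_j\in\cP_\ell$ and Hermitian $X_j\in\M_k$, consider $H=\sum_jp_j\otimes X_j$. We let $x\otimes X$ act on operators $\xi:\mathbb C^k\to\cF$ by $\xi\mapsto x\xi X$, with the Hilbert-Schmidt inner product. This is the usual tensor product with $X$ transposed. Let $\lambda(H)$ be the top of the spectrum of $H$. Substituting $G_i$ for $s_i$ gives an operator $H(G)$ on $m\times k$ matrices.

Theorem~1.1 of~\cite{CGH} states that $\|H(G)\|\leq(1+\eps)\|H\|$ with probability at least $1-\frac{m}{\kappa\eps}\ee^{-\kappa m\eps^2}$, provided $0<\eps\leq1$ and $k\leq\ee^{\kappa m\eps^2}$. Here $\kappa$ depends only on $\ell$. Applying it to $H+\|H\|$ gives, for fixed $\ell$ and $\eps$,
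\begin{equation}\label{eq:SC}
H(G)\leq\lambda(H)+\eps\|H\|\quad\text{w.h.p.}
\end{equation}
The probability estimate is uniform over nonrandom $H$ with $k\leq\ee^{o(m)}$.

\begin{lemma}\label{lem:real}
Fix $k$, $L$ and $\eps>0$. W.h.p., for every channel $\Theta$ from $\cM$ to $\M_k$ with $\Theta^*(\M_k)\subset\cP_L$, some channel from $\M_m$ to $\M_k$ maps $(\rho,\sigma)$ to within $\eps$ of $(\Theta[a],\Theta[b])$. The same holds for any one fixed channel from $\cM$ to $\M_k$.
\end{lemma}

\begin{proof}
The Choi matrices of the maps $\Theta^*$ are positive and form a bounded subset of the finite-dimensional space $\M_k\otimes\cP_L$. Fix $\eta>0$. By~(\ref{eq:SC}) and a finite net, w.h.p.\ all of them are at least $-\eta$ when evaluated at $G$. Then
\[
X\mapsto\frac{\Theta^*(X)(G)+\eta\tr X}{1+\eta k}
\]
is unital and completely positive. For small $\eta$, convergence of mixed moments gives the first claim.

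For a fixed channel, replace $\Theta^*$ by $\cT_t\Theta^*$ with $t$ small. By~(\ref{eq:smooth}) the outputs change little. The series for $\cT_t\Theta^*$ converges in norm by~(\ref{eq:ultra}). Truncating it and making the same correction by $\eta\tr X$ reduces the second claim to the first.
\end{proof}

\subsection{Simulation with a bounded number of qubits}\label{sec:sim}

We need two localization lemmas. The first allows $H$ in~(\ref{eq:SC}) to depend on $G$, provided that $H(G)$ is tested only on matrices of low rank.

\begin{lemma}\label{lem:rank}
For every $\ell$ and $\eps>0$ there is $\delta>0$ such that w.h.p.
\[
\langle\xi,H(G)\xi\rangle\leq\big(\lambda(H)+\eps\|H\|\big)\|\xi\|_2^2
\]
for all $k$, all $H$ of degree at most $\ell$ as above, and all $m\times k$ matrices $\xi$ of rank at most $\delta m$.
\end{lemma}

\begin{proof}
Take $p_j$ to be a self-adjoint $\tau$-orthonormal basis of $\cP_\ell$. Then $\|X_j\|\leq\|H\|$. It suffices to prove the bound $(\lambda(H_X)+4\eps)\|\xi\|_2^2$ for $H_X=\sum_jp_j\otimes X_j$ with Hermitian contractions $X_j$.

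Replace $G_i$ by its nearest point in the operator norm ball of radius $3$. This map is a contraction for $\|\cdot\|_2$ and w.h.p.\ changes nothing. Now $\sum_j\|p_j(G)\|\leq C_0$, and each $p_j(G)$ is $C$-Lipschitz for $\|\cdot\|_2$. Put $T=C_0/\eps$. For $r\leq m$ and a tuple $X$ in $\M_r$, let
\[
\phi_X=\max\big\{\langle\xi,H_X(G)\xi\rangle:\ \xi\in\mathbb C^{m\times r},\ \|\xi\|_2=1,\ \|\xi\|\leq\ee^T/\sqrt r\big\}.
\]
Since $\|\xi X_j\xi^\dag\|_2\leq\ee^T/\sqrt r$, this function of $G$ is $C/\sqrt r$-Lipschitz. By~(\ref{eq:SC}), its median is at most $\lambda(H_X)+\eps$ for large $m$, uniformly in $r$ and $X$. Gaussian concentration gives
\[
\mathbb P\big(\phi_X>\lambda(H_X)+2\eps\big)\leq\ee^{-\kappa mr}.
\]
Both $\phi_X$ and $\lambda(H_X)$ are $C$-Lipschitz in $X$ for the operator norm, and a net of fixed precision has at most $\ee^{Cr^2}$ points. For small $\delta$ we have $\sum_{1\leq r\leq\delta m}\ee^{Cr^2-\kappa mr}\to0$. So w.h.p.\ $\phi_X\leq\lambda(H_X)+3\eps$ for all $r\leq\delta m$ and all $X$.

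Now let $k$ be arbitrary and let $\xi=\sum_ix_iu_iv_i^\dag$ be a singular value decomposition with at most $\delta m$ terms. Let $\xi_t$ keep the terms with $t\leq\ln x_i<t+T$. If $\xi_t$ has rank $r$, then $\|\xi_t\|\leq\ee^T\|\xi_t\|_2/\sqrt r$. Compressing the $X_j$ to the span of the retained $v_i$ does not increase $\lambda(H_X)$. Therefore
\[
\langle\xi_t,H_X(G)\xi_t\rangle\leq(\lambda(H_X)+3\eps)\|\xi_t\|_2^2 .
\]
Integrate against $\mathrm dt/T$. The right side becomes $(\lambda(H_X)+3\eps)\|\xi\|_2^2$. On the left, the term $(i,i')$ of $\langle\xi,H_X(G)\xi\rangle$ is multiplied by $(1-|\ln(x_i/x_{i'})|/T)_+$. Since $xx'|\ln(x/x')|\leq(x^2+x'^2)/2$, the resulting error is at most
\[
\sum_j\sum_{i,i'}\frac{x_i^2+x_{i'}^2}{2T}\,|\langle u_i,p_j(G)u_{i'}\rangle|\,|\langle v_{i'},X_jv_i\rangle|\leq\frac{C_0}T\|\xi\|_2^2=\eps\|\xi\|_2^2
\]
by the Cauchy-Schwarz inequality.
\end{proof}

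Let $\lambda_L(H)$ be the largest eigenvalue of the compression of $H$ to $\cF_L$.

\begin{lemma}\label{lem:level}
If $H$ has degree at most $\ell$ and $N\geq\ell$, then $\lambda(H)\leq\lambda_{\ell+N}(H)+\ell(\ell+1)\|H\|/N$.
\end{lemma}

\begin{proof}
Write $H=\sum_{|j|\leq\ell}H_j$, where $H_j$ shifts the level by $j$. Each $H_j$ is a Fourier coefficient of $H$ under the unitary group generated by the level, so $\|H_j\|\leq\|H\|$. For $t\in\mathbb Z$, let $E_t$ project onto the levels in $[t,t+N)$. Then
\[
\frac1N\sum_tE_t=1,\qquad\frac1N\sum_tE_tHE_t=H-\sum_{|j|\leq\ell}\frac{|j|}NH_j .
\]
It remains to see that $E_tHE_t\leq\lambda_{\ell+N}(H)E_t$. This is clear for $t\leq\ell$. For $t>\ell$, a product of at most $\ell$ creation and annihilation operators does not touch the last $t-\ell$ letters of a word of length at least $t$. So $E_tHE_t$ is a direct sum of copies of $E_\ell HE_\ell$.
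\end{proof}

\subsubsection*{Proof of Proposition~\ref{prop:sim}}

We prove the statement with error $24\eps$ for $\eps<1/2$, which suffices. By~(\ref{eq:smooth}), choose $t$ of order $\eps^2/K^2$ and then $\ell=O(\eps^{-2}\ln(1/\eps))$ such that
\[
|\cT_ta-a|_2\leq\eps,\qquad|\cT_tb-b|_2\leq\eps,\qquad\sum_{n>\ell}(n+1)^2\ee^{-nt}\leq\eps .
\]
Put $a'=\sum_{n\leq\ell}\ee^{-nt}\Pi_na$, a polynomial in $s_1$. By~(\ref{eq:ultra}), $\|a'-\cT_ta\|\leq\eps$, so $\|a'\|\leq2K$ and $|a'-a|_2\leq2\eps$. Define $b'$ in the same way. Set
\[
R=8K(\ell+1)^3/\eps,\qquad L=\ell+\lceil2R\ell(\ell+1)/\eps\rceil,\qquad q=L+1 .
\]
Then $\dim\cF_L<2^q$ and $q=O(\ell^5\eps^{-2})\leq C_K\eps^{-13}$.

Let $\mathcal Z$ be the set of self-adjoint $z\in\cP_\ell$ with $\tau(z)=0$ and $\|z\|\leq R$. These elements serve as Lagrange multipliers for trace preservation. For Hermitian contractions $X,Y\in\M_k$, define
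\[
H_z=a'\otimes X+b'\otimes Y-z\otimes1,\qquad v(X,Y)=\min_{z\in\mathcal Z}\lambda_L(H_z).
\]
We have $\|H_z\|\leq2R$. Testing on the vacuum gives $v(X,Y)\geq-4K$.

\emph{Step 1: an upper bound for channels with small memory.} Take $\delta$ from Lemma~\ref{lem:rank} with precision $\eps/(2R)$. By~(\ref{eq:couple}), w.h.p.\ $|A-a'(G)|_1\leq3\eps$ and $|B-b'(G)|_1\leq3\eps$. Also w.h.p.\ $|\tau(z(G))|\leq\eps$ for all $z\in\mathcal Z$. Let $\Psi$ map into $\M_k$ and have Kraus operators $M_j$ of rank at most $\delta m$. With $\xi_j=M_j^\dag/\sqrt m$,
\[
\sum_j\langle\xi_j,(x\otimes X)\xi_j\rangle=\tau(x\Psi^*(X)).
\]
Hence $\tr X\Psi(\rho)+\tr Y\Psi(\sigma)\leq\sum_j\langle\xi_j,H_z(G)\xi_j\rangle+7\eps$ for every $z\in\mathcal Z$. Lemmas~\ref{lem:rank} and~\ref{lem:level} give
\begin{equation}\label{eq:upper}
\tr X\Psi(\rho)+\tr Y\Psi(\sigma)\leq v(X,Y)+9\eps ,
\end{equation}
simultaneously for all such $\Psi$ and all $k$, $X$, $Y$.

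\emph{Step 2: attaining this bound in the free limit.} A mixture of vectors $\xi_j:\mathbb C^k\to\cF_L$ is the same as a completely positive map $\Xi(X)=\sum_j\xi_jX\xi_j^\dag$ with $\tr\Xi(1)=1$. Define a completely positive map $\Gamma$ from operators on $\cF_L$ to $\cP_{2L}$ by $\Gamma(e_ve_w^\dag)=\hat e_v\hat e_w^\dag$. Since $\tau$ is a trace,
\begin{equation}\label{eq:Gamma}
\sum_j\langle\xi_j,(x\otimes X)\xi_j\rangle=\tr(x\,\Xi(X))=\tau(x\,\Gamma\Xi(X)),\qquad x\in\cM .
\end{equation}
This quantity has modulus at most $\|x\|\,\|X\|$. The element $h=\Gamma\Xi(1)$ is positive and $\tau(h)=1$.

Given $X,Y$, the minimax theorem provides $\Xi$ such that
\begin{equation}\label{eq:minimax}
\tau(a'\,\Gamma\Xi(X))+\tau(b'\,\Gamma\Xi(Y))-\tau(zh)\geq v(X,Y)\qquad\text{for all }z\in\mathcal Z .
\end{equation}
In particular $\tau(zh)\leq8K$ on $\mathcal Z$. For $1\leq n\leq\ell$ with $\Pi_nh\neq0$, choose $z=R\,\Pi_nh/\|\Pi_nh\|$. This gives $R|\Pi_nh|_2^2\leq8K\|\Pi_nh\|$. The first inequality in~(\ref{eq:ultra}) then yields
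\[
\|\Pi_nh\|\leq8K(n+1)^2/R\leq\eps/(\ell+1).
\]
For $n>\ell$ we use $\|\Pi_nh\|\leq(n+1)^2$. Summing over $n$, we obtain
\begin{equation}\label{eq:unital}
\|\cT_th-1\|\leq2\eps .
\end{equation}
So $\cT_t\Gamma\Xi$ is nearly unital in operator norm.

Let $\mathcal S$ be the compact convex set of all $\Xi$ that satisfy~(\ref{eq:unital}). Define matrices $\rho_\Xi,\sigma_\Xi$, affine in $\Xi$, by
\[
\tr X\rho_\Xi=\tau(a\,\cT_t\Gamma\Xi(X)),\qquad\tr Y\sigma_\Xi=\tau(b\,\cT_t\Gamma\Xi(Y)).
\]
Move $\cT_t$ onto $a$ and $b$, and use~(\ref{eq:Gamma}) and~(\ref{eq:minimax}) with $z=0$. This shows that
\begin{equation}\label{eq:lower}
\max_{\Xi\in\mathcal S}\big(\tr X\rho_\Xi+\tr Y\sigma_\Xi\big)\geq v(X,Y)-2\eps .
\end{equation}
Since~(\ref{eq:upper}) and~(\ref{eq:lower}) hold for all $X,Y$, a second use of the minimax theorem gives $\Xi\in\mathcal S$ with $(\rho_\Xi,\sigma_\Xi)$ within $11\eps$ of $(\Psi(\rho),\Psi(\sigma))$.

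\emph{Step 3: factoring through $\cF_L$.} Let $\Xi\in\mathcal S$ and $\omega=\Xi(1)$. We can write $\Xi(X)=\omega^{1/2}\Lambda^*(X)\omega^{1/2}$ for a channel $\Lambda$ from operators on $\cF_L$ to $\M_k$. For an operator $Z$ on $\cF_L$, put
\[
\Theta^*(Z)=\frac{\cT_t\Gamma(\omega^{1/2}Z\omega^{1/2})+\langle\Omega,Z\Omega\rangle\,(1+2\eps-\cT_th)}{1+2\eps}.
\]
By~(\ref{eq:unital}), this map is unital and completely positive, and it differs from $\cT_t\Gamma(\omega^{1/2}Z\omega^{1/2})$ by at most $6\eps\|Z\|$. Hence $(\Lambda\Theta[a],\Lambda\Theta[b])$ is within $12\eps$ of $(\rho_\Xi,\sigma_\Xi)$. The range of $\Theta^*$ lies in $\cP_{2L}$. By Lemma~\ref{lem:real}, w.h.p.\ every such $\Theta$ can be replaced by a channel on $\M_m$ at a further cost $\eps$. Composing with $\Lambda$ gives a $q$-qubit channel with total error $24\eps$. This proves (i).

We record one consequence. The outputs of $\Psi$ are within $23\eps$ of those of the channel $\Lambda\Theta$ on $\cM$. So Lemma~\ref{lem:cont} gives
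\begin{equation}\label{eq:plateauup}
D_d\leq D_*+\varpi(23\eps)\quad\text{for all }d\leq\delta m,\quad\text{w.h.p.}
\end{equation}

For (ii), condition on $(\rho',\sigma')$, and let $\gamma$ be its distance from the convex set of pairs $(\rho_\Xi,\sigma_\Xi)$, $\Xi\in\mathcal S$. By duality there are Hermitian contractions $X,Y$ with
\[
\tr X\rho'+\tr Y\sigma'=\gamma+\max_{\Xi\in\mathcal S}\big(\tr X\rho_\Xi+\tr Y\sigma_\Xi\big).
\]
These matrices and the $z$ that attains $v(X,Y)$ do not depend on $G$. We may therefore use~(\ref{eq:SC}) in place of Lemma~\ref{lem:rank}, and w.h.p.~(\ref{eq:upper}) holds for these $X,Y$ and \emph{all} channels. By~(\ref{eq:lower}), every channel misses the target by at least $\gamma-11\eps$. By Step~3, some $q$-qubit channel misses it by at most $\gamma+13\eps$. \qed

\subsection{Computation of the relative entropy loss}\label{sec:loss}

The following identity is derived from the variational formula for relative entropy~\cite{Kos}. Using such remainders to compare modular operators goes back to Petz~\cite{Petz}; see~\cite{CV} for quantitative versions.

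For the moment, let $a,b$ be any positive invertible elements of $\tau$-trace one in $\M_m$ or $\cM$. Let $\Psi$ be a channel into $\M_k$ and put $\omega=\Psi[1]$. After restricting the output space, we may assume that $\omega$ is invertible. Then so are $\rho'=\Psi[a]$ and $\sigma'=\Psi[b]$. A square root of the Choi matrix gives $\Psi^*(y)=V^\dag(y\otimes1)V$, where $V$ is a finite column with entries in the algebra and $V^\dag V=1$. We abbreviate $(y\otimes1)V$ to $yV$, and put $|Z|_2^2=\tau(Z^\dag Z)$ for columns.

\begin{lemma}\label{lem:loss}
Let $x_t$ solve $x_ta+tbx_t=a$. The loss $\cL=\tau(a\ln a-a\ln b)-D(\rho'\|\sigma')$ is
\begin{equation}\label{eq:loss}
\cL=\int_0^\infty\min_{y\in\M_k}\Big(|(yV-Vx_t)a^{1/2}|_2^2+t\,|(y^\dag V-Vx_t^\dag)b^{1/2}|_2^2\Big)\frac{\mathrm dt}t .
\end{equation}
The minimum is attained at the solution of $y_t\rho'+t\sigma'y_t=\rho'$.
\end{lemma}

\begin{proof}
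Let $\Delta(x)=bxa^{-1}$, and let $P$ be the spectral measure of $\Delta$ at the unit vector $a^{1/2}$. The quadratic function
\[
J_t(x)=|(1-x)a^{1/2}|_2^2+t\,|x^\dag b^{1/2}|_2^2
\]
is minimized at $x_t=(1+t\Delta)^{-1}(1)$, with value $\int\frac{t\lambda}{1+t\lambda}\dd P(\lambda)$. Hence
\[
\tau(a\ln a-a\ln b)=-\int\ln\lambda\dd P=\int_0^\infty\Big(\frac t{1+t}-J_t(x_t)\Big)\frac{\mathrm dt}t .
\]
Define $\Delta'$, $P'$ and $J_t'$ in the same way for $(\rho',\sigma')$, using $\tr$. Then
\[
J_t'(y)=|(1-y)Va^{1/2}|_2^2+t\,|y^\dag Vb^{1/2}|_2^2 .
\]
Split both columns along $VV^\dag$ and $1-VV^\dag$. The first parts contribute $J_t(\hat y)$ with $\hat y=V^\dag yV$, and
\[
J_t(\hat y)=J_t(x_t)+|(\hat y-x_t)a^{1/2}|_2^2+t\,|(\hat y-x_t)^\dag b^{1/2}|_2^2 .
\]
Recombining the parts shows that $J_t'(y)-J_t(x_t)$ is the bracket in~(\ref{eq:loss}).
\end{proof}

We will also use the unital, completely positive and trace-preserving map
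\begin{equation}\label{eq:Phi}
\Phi(x)=\Psi^*\big(\omega^{-1/2}\Psi[x]\omega^{-1/2}\big),\qquad\tau(x^\dag\Phi(x))=\|\omega^{-1/4}\Psi[x]\omega^{-1/4}\|_2^2 .
\end{equation}
On $\M_m$ it is $\Psi$ followed by the Petz recovery channel for the maximally mixed state.

The next lemma says that the unitaries $w_u=B^{\ii u}A^{-\ii u}$ form a quantum expander. For independent Haar unitaries this property is due to Hastings~\cite{Has}. Here the whole family comes from a single Haar rotation.

\begin{lemma}\label{lem:gap}
For a regular pair there is a compactly supported law of $u\in\mathbb R$, independent of $m$, such that w.h.p.
\[
\big|\E_u\,\tau(M^\dag w_u^\dag Mw_u)\big|\leq\tfrac12|M|_2^2\qquad\text{for all traceless }M\in\M_m .
\]
\end{lemma}

\begin{proof}
We choose small constants $\eps$, $\theta$, $\eta$, in this order. Let $E_j$ and $E_j'$ be the spectral projections of $A$ and $B$ for $[\ee^{j\eta},\ee^{(j+1)\eta})$. By (R2), only $O(\ln m)$ of them are nonzero. By (R1), for small $\eta$ all their ranks are w.h.p.\ at most $\theta m$. Condition on $A$ and on the eigenvalues of $B$, so that only the Haar matrix of eigenvectors of $B$ is random. The maps $\cE_k(M)=\sum_jE_{j+k}ME_j$ are mutually orthogonal projections that sum to the identity. Define $\cE_k'$ likewise, and put
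\[
g(X,Y)=\tr X^\dag Y-\frac1m\tr X^\dag\tr Y .
\]
We claim that w.h.p., for all $k,k'$ and with an absolute constant $C$,
\begin{equation}\label{eq:band}
|g(X,Y)|\leq C\sqrt\eps\,\|X\|_2\|Y\|_2,\qquad X\in\operatorname{ran}\cE_k,\quad Y\in\operatorname{ran}\cE'_{k'} .
\end{equation}

First take contractions $X,Y$ of ranks at most $r\leq r'$; the opposite order is symmetric. For $X$ fixed and $Y$ fixed in the eigenbasis of $B$, the function $g$ of the Haar matrix has mean zero and is $2\sqrt r$-Lipschitz. Concentration on the unitary group~\cite{MM} gives
\[
\mathbb P\big(|g|>\eps\sqrt{rr'}\big)\leq4\ee^{-\kappa\eps^2mr'}
\]
with $\kappa$ absolute. A block of $X$ of rank $r_j$ is a product of two contractions with at most $\theta mr_j$ entries each, and $\sum_jr_j\leq r$. So the possible $X$, over all $k$, have an operator norm $\eps$-net of logarithmic size at most $4\theta mr\ln(C/\eps)+O(r\ln m)$. The same holds for $Y$ with $r'$. For small $\theta$, a union bound covers both nets and all $r\leq r'\leq m$.

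Since $|g(X,Y)|\leq2\|X\|_1\|Y\|$, leaving the nets costs at most $6r\eps$. Thus w.h.p.
\[
|g(X,Y)|\leq\min\big(7\eps\sqrt{rr'},\,2r\big)\leq\sqrt{14\eps}\,\sqrt{rr'}\,(r/r')^{1/4}.
\]
For general $X$, take a blockwise singular value decomposition with values $x_1\geq x_2\geq\cdots$. Group the terms with indices in $[2^i,2^{i+1})$. Each group lies in $\operatorname{ran}\cE_k$, has rank at most $2^i$ and has norm $x_{2^i}$. Moreover $\sum_i2^ix_{2^i}^2\leq2\|X\|_2^2$. Treating $Y$ in the same way, we get
\[
|g(X,Y)|\leq\sqrt{14\eps}\sum_{i,i'}2^{-|i-i'|/4}\,(2^{i/2}x_{2^i})(2^{i'/2}y_{2^{i'}}),
\]
and~(\ref{eq:band}) follows from Young's convolution inequality.

Let $\eta u$ have the triangular density on $[-\frac1{16},\frac1{16}]$. The numbers $\gamma_k=\E\,\ee^{\ii k\eta u}$ are nonnegative and sum to $32\pi$. We have
\[
\tr(M^\dag w_u^\dag Mw_u)=\langle A^{-\ii u}MA^{\ii u},B^{-\ii u}MB^{\ii u}\rangle .
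\]
Rounding $\ln A$ and $\ln B$ down to multiples of $\eta$ changes this by at most $\frac14\|M\|_2^2$. After rounding, the average over $u$ is $\sum_{k,k'}\gamma_{k-k'}\langle\cE_kM,\cE'_{k'}M\rangle$. All $\cE_kM$ are traceless, so~(\ref{eq:band}) bounds the sum by $32\pi C\sqrt\eps\,\|M\|_2^2$. For small $\eps$ this is at most $\frac14\|M\|_2^2$.
\end{proof}

\subsubsection*{Proof of Proposition~\ref{prop:rig}}

Work on the event where (R2) and Lemma~\ref{lem:gap} hold, and apply Lemma~\ref{lem:loss} to $(A,B)$. For a function $\phi$ on $(0,\infty)$, put
\[
N(\phi)=\big|\big(\phi(\Delta')(1)\,V-V\phi(\Delta)(1)\big)A^{1/2}\big|_2 .
\]
This seminorm vanishes on constants. By the triangle inequality and~(\ref{eq:loss}),
\begin{equation}\label{eq:N}
N(\phi)\leq\|\phi\|_{L^2(P)}+\|\phi\|_{L^2(P')},\qquad\int_0^\infty N\Big(\frac1{1+t\lambda}\Big)^2\frac{\mathrm dt}t\leq\cL .
\end{equation}
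Both $P$ and $P'$ have mean one. The function $\lambda^{-\beta}$ is a positive mixture of the functions $1/(1+t\lambda)$, and $J_t'(y_t)\geq J_t(x_t)$. Hence
\[
\int\lambda^{-\beta}\dd P'\leq\int\lambda^{-\beta}\dd P=\tau(A^{1+\beta}B^{-\beta})\leq K^3 .
\]

For $u$ in the bounded support of the law in Lemma~\ref{lem:gap}, use the Mellin transform
\[
\lambda^{\ii u}-1=\frac{\sinh\pi u}{\ii\pi}\int_0^\infty t^{-\ii u}\Big(\frac1{1+t\lambda}-\frac1{1+t}\Big)\frac{\mathrm dt}t .
\]
The part with $t\notin[1/T,T]$ has modulus at most $CT^{-\beta/2}(\lambda^{\beta/2}+\lambda^{-\beta/2})$. Apply the first bound in~(\ref{eq:N}) to this part and the second to the rest. This gives $N(\lambda^{\ii u})^2\leq C(\cL\ln T+T^{-\beta})$ for all $T\geq2$. Therefore
\[
N(\lambda^{\ii u})^2\leq C\cL\ln(2+1/\cL),
\]
where the right side is read as zero if $\cL=0$.

Let $w_u'=(\sigma')^{\ii u}(\rho')^{-\ii u}$ and $Z_u=w_u'V-Vw_u$. Then $N(\lambda^{\ii u})=|Z_uA^{1/2}|_2$ and $\|Z_u\|\leq2$. Splitting the spectrum of $A$ at $\eta>0$ gives
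\[
|Z_u|_2^2\leq\eta^{-1}N(\lambda^{\ii u})^2+4K\eta^\beta .
\]
Optimize over $\eta$, and use $\beta/(1+\beta)>\beta/2$ and $|Z_u|_2\leq2$. The result is
\begin{equation}\label{eq:Z}
|Z_u|_2^2\leq C\cL^{\beta/2}.
\end{equation}

Since $\|\omega^{1/4}w_u'\omega^{1/4}\|_2\leq1$, the Cauchy-Schwarz inequality and~(\ref{eq:Phi}) give
\[
\tau(w_u^\dag\Phi(w_u))\geq\big(\operatorname{Re}\tr(w_u'^\dag\Psi[w_u])\big)^2=\big(1-\tfrac12|Z_u|_2^2\big)^2\geq1-|Z_u|_2^2 .
\]
Let $M_j$ be Kraus operators of $\Phi$ and put $F=\sum_j|\tau(M_j)|^2\leq F(\Psi)$. Split each $M_j$ into its scalar and traceless parts. Lemma~\ref{lem:gap} gives
\[
\E_u\,\tau(w_u^\dag\Phi(w_u))=\sum_j\E_u\,\tau(M_j^\dag w_u^\dag M_jw_u)\leq F+\tfrac12(1-F).
\]
With~(\ref{eq:Z}), we conclude that $1-F(\Psi)\leq2C\cL^{\beta/2}$, which is~(\ref{eq:rig}). Finally, a matrix of rank at most $d$ satisfies $|\tau(M)|^2\leq\frac dm|M|_2^2$. So a channel with memory at most $d$ has $F(\Psi)\leq d/m$. \qed

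\subsubsection*{Proof of Proposition~\ref{prop:plateau}}

(i) The upper bound is~(\ref{eq:plateauup}). For the lower bound, fix a channel from $\cM$ to $\M_k$ and realize it on $\M_m$ by Lemma~\ref{lem:real}. The realization has memory at most $k$, and eventually $k\leq d$. Lemma~\ref{lem:cont} completes the argument.

(ii) Proposition~\ref{prop:rig} shows that $d/m\to1$ is necessary. With (i), it also gives $D_*\leq D_\infty-\kappa$. Conversely, let $d/m\to1$ and pinch with a projection of rank $d$ and its complement. This channel has memory at most $d$ and moves the pair by $O(K\sqrt{1-d/m})$. So $D_d\to D_\infty$ by Lemma~\ref{lem:cont}.

(iii) By~(\ref{eq:plateauup}) it suffices to show that $D_2\geq D_1+\kappa$ w.h.p. We first bound the gap in the Golden-Thompson inequality for $2\times2$ matrices. If $0<g\leq K$ and $h$ is Hermitian with $\|h\|\leq R$, then
\begin{equation}\label{eq:GT}
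\tr(g\ee^h)-\tr\ee^{\ln g+h}\geq\kappa_{K,R}\|[h,g]\|_2^2 .
\end{equation}
To see this, let $\ln g$ and $h$ have eigenvalues $x_0\pm x$ and $y_0\pm y$ with $x,y\geq0$. Let $z$ be the cosine of the angle between their Bloch vectors, and put $\psi(v)=\cosh\sqrt v$. The left side of~(\ref{eq:GT}) is $2\ee^{x_0+y_0}$ times the gap between the function $z\mapsto\psi(x^2+y^2+2xyz)$ and its chord over $[-1,1]$. Since $\psi''(v)\geq\kappa\ee^{\sqrt v}/(1+v)$, it is at least
\[
\kappa_R\,\ee^{x_0+x}\frac{x^2}{(1+x)^2}\,y^2(1-z^2).
\]
On the other hand, $\|[h,g]\|_2^2=8\ee^{2x_0}y^2(1-z^2)\sinh^2x$ and $\ee^{x_0+x}\leq K$. This proves~(\ref{eq:GT}).

By~\cite{BFT}, $D_1=\max_h\big(\tau(Ah)+1-\tau(B\ee^h)\big)$ over Hermitian $h$. The maximum is attained since $A,B>0$. In an eigenbasis of the maximizer, stationarity reads
\begin{equation}\label{eq:stat}
A_{ij}=\frac{\ee^{h_i}-\ee^{h_j}}{h_i-h_j}B_{ij},
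\end{equation}
where the quotient is $\ee^{h_i}$ if $h_i=h_j$. In particular $A_{ii}=\ee^{h_i}B_{ii}$ and $D_1=\tau(Ah)$.

Let $A',B'$ be the compressions of $A,B$ to the indices with $-R\leq h_i<R$. At any other index, $A_{ii}$ or $B_{ii}$ is at most $K\ee^{-R}$. By (R2) and Jensen's inequality, these indices form a fraction $O(\ee^{-\beta R})$ of all indices. By freeness,
\begin{equation}\label{eq:comm}
|[A,B]|_2^2\to|[a,b]|_2^2=2\operatorname{Var}(\mu)\operatorname{Var}(\nu)>0 .
\end{equation}
So we can fix $R$ such that w.h.p.\ $|[A',B']|_2\geq\kappa$. Equation~(\ref{eq:stat}) gives $|A'-\ee^hB'|_2\leq|[\ee^h,B']|_2$. Hence
\[
|[A',B']|_2\leq3K|[\ee^h,B']|_2\leq3K\ee^R|[h,B']|_2 ,
\]
and $|[h,B']|_2\geq\kappa$.

Let $\eta=R/N$ for a large integer $N$. The constants below do not depend on $N$. Let $E_j$ be the spectral projection of $h$ for $[j\eta,(j+1)\eta)$, and put
\[
\tilde h=\sum_j\ln\frac{\tr AE_j}{\tr BE_j}\,E_j ,
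\]
omitting empty bins. Then $\|h-\tilde h\|\leq\eta$ and $\tau(A\ee^{\tilde h-h})=\tau(B\ee^{\tilde h})=1$. It follows that
\[
D_1-\tau(A\tilde h)=\tau\big(A(h-\tilde h+\ee^{\tilde h-h}-1)\big)\leq\eta^2 .
\]
For large $N$ we also have $|[\tilde h,B']|_2^2\geq\kappa$.

The pairs among the $2N$ bins in $[-R,R)$ split into $2N-1$ perfect matchings. One matching therefore contributes at least $\kappa\eta$ to $|[\tilde h,B']|_2^2$. For each matched pair $(j,j')$, choose bases of the two bins in which the rectangular block $E_jBE_{j'}$ is diagonal. Corresponding basis vectors span planes. Let $\Psi$ pinch onto these planes and onto the remaining basis vectors of all bins.

This channel has memory at most $2$ and fixes $\tilde h$. It keeps the matched blocks, so $|[\tilde h,\Psi(B)]|_2^2\geq\kappa\eta$. Klein's inequality and~(\ref{eq:GT}) in each plane give
\[
D_2\geq\tau(A\tilde h)+\tau\big(\Psi(B)\ee^{\tilde h}\big)-\tau\big(\ee^{\ln\Psi(B)+\tilde h}\big)\geq D_1-\eta^2+\kappa\eta .
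\]
Taking $N$ large finishes the proof. \qed

\subsubsection*{Proof of Proposition~\ref{prop:height}}

We work in $\cM$, where $D_\infty-D_*$ is the infimum of the loss $\cL$ over all channels. Put $\eps=c_1^{-1/2}$, $Z=a-b$ and $Y=[a,b]$. By~(\ref{eq:largec}), $\|a-1\|$ and $\|b-1\|$ are $O(\eps)$. Also $\sqrt{c_1}(a-1)\to s_1$ and $\sqrt{c_2}(b-1)\to s_2$ in $|\cdot|_2$. By~(\ref{eq:comm}), $|Y|_2^2=(2+o(1))/(c_1c_2)$. So we must show that
\[
\inf\cL=\tfrac1{24}|Y|_2^2+o(\eps^4).
\]

In~(\ref{eq:loss}), substitute $\theta=t/(1+t)$ and $x_t=(1-\theta)(1+\theta\chi_\theta)$. Then $(1-\theta)\chi_\theta a+\theta b\chi_\theta=Z$. Uniformly over channels,
\begin{equation}\label{eq:Q}
\cL=(1+O(\eps))\int_0^1\theta\,Q_\theta(\chi_\theta)\dd\theta ,
\end{equation}
where, in an eigenbasis of $\omega$,
\[
Q_\theta(x)=\min_y\Big((1-\theta)|yV-Vx|_2^2+\theta|y^\dag V-Vx^\dag|_2^2\Big)=|x|_2^2-\sum_{i,j}\frac{|\Psi[x]_{ij}|^2}{\theta\omega_i+(1-\theta)\omega_j}.
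\]
For $0\leq\theta\leq1$, $\sqrt{Q_\theta}$ is a seminorm bounded by $|\cdot|_2$. Put $\vartheta=\theta-\frac12$ and $Z_0=Z-\frac12\big((b-1)Z+Z(b-1)\big)$. Iterating the equation for $\chi_\theta$ once gives, in operator norm,
\begin{equation}\label{eq:chi}
\chi_\theta=h_\theta+\vartheta Y+O(\eps^3),\qquad h_\theta=Z_0-(1-\theta)Z_0^2 .
\end{equation}

\emph{Upper bound.} Let $\Psi$ measure $Z_0$ with resolution $\eps^3$. On diagonal matrices $\Psi^*$ is multiplicative, so $yV=V\Psi^*(y)$. Choose a real diagonal $y$ with $\Psi^*(y)=h_\theta+O(\eps^3)$. Then $Q_\theta(\chi_\theta)\leq\vartheta^2|Y|_2^2+O(\eps^5)$. Since $\int_0^1\theta\vartheta^2\dd\theta=1/24$, the upper bound follows.

\emph{Lower bound.} We may restrict attention to channels with $\cL=O(\eps^4)$. Write
\[
\bar\omega_{ij}=\frac{\omega_i+\omega_j}2,\qquad\delta_{ij}=\frac{\omega_i-\omega_j}{\omega_i+\omega_j},\qquad I(x)=\sum_{i,j}\frac{|\Psi[x]_{ij}|^2}{\bar\omega_{ij}},\qquad S(x)=\sum_{i,j}\frac{\delta_{ij}^2|\Psi[x]_{ij}|^2}{\bar\omega_{ij}}.
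\]
By~(\ref{eq:Phi}), $I(x)\leq\tau(x^\dag\Phi(x))$. Fix $0<\theta<1$ and put $\gamma=1-4\vartheta^2$. The weights in $Q_\theta$ are
\[
\frac1{\theta\omega_i+(1-\theta)\omega_j}=\frac{1-2\vartheta\delta_{ij}}{\bar\omega_{ij}(1-4\vartheta^2\delta_{ij}^2)} .
\]
For self-adjoint $h$, only their symmetric part contributes to $Q_\theta(h)$. Comparing with the weights at $\theta=0$ and at $\theta=\frac12$ gives
\begin{equation}\label{eq:herm}
Q_\theta(h)\geq Q_\theta(h)-Q_0(h)\geq\gamma S(h),\qquad|h|_2^2-I(h)\leq Q_\theta(h)+S(h)/\gamma .
\end{equation}
The element $Y$ is skew-adjoint, so $Q_\theta(Y)\geq|Y|_2^2-I(Y)/\gamma$ and $\operatorname{Re}\tau(hY)=0$. Only the antisymmetric part of the weights enters the cross term of $Q_\theta(h+\vartheta Y)$. That term has modulus at most
\[
\gamma^{-1}\sqrt{S(h)I(Y)}\leq\gamma S(h)+I(Y)/(4\gamma^3).
\]
Consequently,
\begin{equation}\label{eq:cross}
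Q_\theta(h+\vartheta Y)\geq\vartheta^2|Y|_2^2-\gamma^{-3}I(Y).
\end{equation}
By~(\ref{eq:Q}), (\ref{eq:chi}), (\ref{eq:cross}) and Fatou's lemma, it remains to prove that $\tau(Y^\dag\Phi(Y))=o(\eps^4)$.

Since $\cL=O(\eps^4)$ and $\chi_\theta=Z+O(\eps^2)$, some $\theta\in[\frac14,\frac34]$ has $Q_\theta(Z)=O(\eps^4)$. Then~(\ref{eq:herm}) gives $|Z|_2^2-\tau(Z\Phi(Z))\leq O(\eps^4)$. Rotate $(s_1,s_2)$ to a free semicircular pair $(s,s')$ with $s$ a positive multiple of $c_1^{-1/2}s_1-c_2^{-1/2}s_2$. In $|\cdot|_2$,
\[
Z/|Z|_2\to s,\qquad\sqrt{c_1c_2}\,Y\to Y_0=[s,s'].
\]
As $\Phi$ is a contraction for $|\cdot|_2$, we know that $\tau(s\Phi(s))\to1$, and we need $\tau(Y_0^\dag\Phi(Y_0))\to0$.

Let $x^{\mathsf T}$ denote the transpose in the basis $e_w$. It fixes $s_1,s_2$ and reverses products. Define
\[
\varphi(x\otimes x')=\tau(x'^{\mathsf T}\Phi(x))=\tr\big(\Psi[x'^{\mathsf T}]\,\omega^{-1/2}\Psi[x]\,\omega^{-1/2}\big).
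\]
This is a positive functional on $\M_k\otimes\M_k$ composed with the tensor product of the completely positive maps $x\mapsto\Psi[x]$ and $x'\mapsto\Psi[x'^{\mathsf T}]^{\mathsf T}$. It is therefore a state on the spatial tensor product, with both marginals equal to $\tau$. Extend it to a state on all bounded operators on $\cF\otimes\cF$.

Fix $\eta>0$, and let $E$ be the spectral projection of $s\otimes1-1\otimes s$ for $[-\eta,\eta]$. Since
\[
\varphi\big((s\otimes1-1\otimes s)^2\big)=2-2\tau(s\Phi(s))\to0 ,
\]
we have $\varphi(E)\to1$. Write $s'=l+l^\dag$, where $l$ creates a vector orthogonal to the one that defines $s$. Then $l^\dag f(s)l=\tau(f(s))$ for bounded Borel $f$. The semicircle law gives mass at most $\eta$ to an interval of length $2\eta$. Hence
\[
\|E(l\otimes1)\|^2\leq\eta,\qquad\|E(s'\otimes s')E\|\leq4\sqrt\eta .
\]
The projection $E$ commutes with $s\otimes1$ and $1\otimes s$. Expanding the commutators gives $\|E(Y_0\otimes Y_0)E\|\leq64\sqrt\eta$. Thus $\tau(Y_0^\dag\Phi(Y_0))=\varphi(Y_0\otimes Y_0)$ has upper limit at most $64\sqrt\eta$. Letting $\eta\to0$ proves~(\ref{eq:height}). \qed

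\subsubsection*{Proof of Corollary~\ref{cor}}

Take $\kappa$ from Proposition~\ref{prop:rig}, and choose $\eps_0$ with $\varpi(2\eps_0)<\kappa/2$. All of the following estimates hold on one event whose probability tends to one. If some channel comes within $\eps_0$ of $(\rho',\sigma')$, then by Proposition~\ref{prop:sim}(ii) a $q$-qubit channel comes within $2\eps_0$, with $q$ independent of $m$. By Lemma~\ref{lem:cont}, its output has relative entropy at least $D_\infty-\kappa/2-o(1)$. By Proposition~\ref{prop:rig}, that relative entropy is at most $D_\infty-\kappa+o(1)$. This is a contradiction. \qed

\end{document}
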